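\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Nt}{\mathsf{N}_\tau}
\newcommand{\Toff}{T_{\mathrm{off}}}

\title{Bandit Simulation without a Reward Model:\\ $T\sqrt{\log T}$ Logged Rewards Are Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bandit algorithm can be evaluated offline by simulating it on logged rewards. Recent guarantees for fitted simulators hold the horizon fixed, and either assume a parametric reward family or pay an error term as large as the algorithm's regret. Yet good algorithms differ from one another only on the scale of their regret. We ask how much data it takes to resolve that scale when the rewards are only known to be bounded. For algorithms with horizon $T$ and worst-case regret $\varepsilon T$, we determine the minimax error up to universal constants. Estimating the expected average reward to within a small fraction of $\varepsilon$ takes $\Theta(T\sqrt{\log(1/\varepsilon)})$ rewards per arm. For $\sqrt T$-regret algorithms this is $T\sqrt{\log T}$, whereas classical variance bounds call for $T^{3/2}$ and the bootstrap can require $T^2$. The optimum is attained by repeatedly reshuffling and replaying the log, with the algorithm treated as a black box. The proof rests on a new small-set expansion inequality whose exponent is quadratic in the correlation.
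\end{abstract}

\section{Introduction}

Before a bandit algorithm is deployed, it is natural to test it in a simulator built from past data. Praharaj, Chang, Khamaru and Zhang \cite{bsi} turn this practice into an inference method, Bandit Simulation for Inference (BSI). When the reward family is unknown, they simulate Gaussian rewards and widen the confidence interval by twice a bound on the algorithm's average regret. This term does not shrink with more data. The interval therefore cannot reveal how much the algorithm loses by exploring, which is what separates one good algorithm from another. This raises a question:
\begin{center}
\textit{With no model for the rewards, how much logged data is needed to know an algorithm's expected reward more precisely than its regret guarantee already tells us?}
\end{center}
We show that the answer is barely more than one deployment's worth, and that the reason is the regret guarantee itself.

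\subsection{Motivating Inference Problem}

An environment $P=(P_a)_{a\in[K]}$ consists of $K\ge2$ arbitrary distributions on $[0,1]$, with means $\mu_a$ and $\mu^*\triangleq\max_a\mu_a$. A policy $\pi_1$ draws each action $A_t$ from a distribution determined by the history, and then observes $R_t\sim P_{A_t}$. With $\bar R_T\triangleq T^{-1}\sum_{t=1}^TR_t$, its value and regret are
\[
\theta_T^*=\theta_T(P,\pi_1)\triangleq\E_{P,\pi_1}[\bar R_T],\qquad
\mathcal R_T(P,\pi_1)\triangleq T(\mu^*-\theta_T^*).
\]
Suppose the regret is at most $\varepsilon T$ in every environment. Then $\theta_T^*\in[\mu^*-\varepsilon,\mu^*]$, so simulation is informative only if its error is well below $\varepsilon$.

Such accuracy appears expensive. The regret may come from an event of probability about $\varepsilon$ on which the algorithm commits to a poor arm. Seeing this event once takes about $1/\varepsilon$ independent deployments, or $T/\varepsilon$ rewards. Moreover, a black-box algorithm may respond to arbitrarily fine features of the rewards, which no fitted model need reproduce.

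\subsection{General Inference Objective}

We observe $n$ independent rewards $Y_{a,1},\dots,Y_{a,n}\sim P_a$ from each arm. Logs collected by an adaptive behavior policy are treated in Section~\ref{sec:adaptive}. We seek the minimax error
\[
\mathfrak M(n,T,K,\varepsilon)\triangleq\sup_{\pi_1}\ \inf_{\tilde\theta}\ \sup_P\ \E\big|\tilde\theta-\theta_T(P,\pi_1)\big|,
\]
where $\pi_1$ ranges over policies with worst-case regret at most $\varepsilon T$. The estimator $\tilde\theta$ may know $\pi_1$ completely. Throughout, $L\triangleq\log(e/\varepsilon)$, and $c,C$ are positive universal constants that may change between uses.

\subsection{Contributions}

\begin{enumerate}
\item \textbf{The minimax rate with no reward model.} For $10^4\sqrt{K/T}\le\varepsilon\le1$ and every $n\ge1$,
\begin{equation}\label{eq:rate}
\mathfrak M\asymp\min\bigg\{1,\sqrt{\frac{\log K}{n}}\bigg\}
+\varepsilon\min\bigg\{1,\sqrt{\frac Tn}+\sqrt L\,\frac Tn\bigg\}.
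\end{equation}
Thus accuracy $\gamma\varepsilon$, for small $\gamma$, takes $n\asymp T(\gamma^{-2}+\gamma^{-1}\sqrt L)$. The factor $\sqrt L$ is a nonparametric effect. It is absent for Bernoulli rewards with fixed $K$.
\item \textbf{Finite-sample inference for black-box policies.} Reshuffled replay attains this sample size. It gives confidence intervals of optimal order under any behavior policy that samples each arm enough, without using its propensities. For logarithmic-regret policies, it estimates a difference in \emph{total} expected reward with vanishing error once $n\gg T\log^2T$.
\item \textbf{A quadratic small-set expansion inequality.} If an event stays rare when the underlying product measure is tilted, then two $\tau$-correlated samples both fall in it with probability at most $\varepsilon^{2-C\tau^2}$. This yields a sharp variance bound for U-statistics of arbitrary order whose mean is small under every distribution.
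\end{enumerate}

\section{Related Work}

\textbf{Offline evaluation of bandit algorithms.}
The closest work is \cite{bsi}, whose estimand we adopt. Its guarantees are asymptotic in the amount of offline data, with $T$ fixed. Replay of logged events is analyzed in \cite{li,dudik}, and replay with bootstrap resampling is proposed in \cite{nicol}. Feeding an algorithm from per-arm queues of logged rewards is the queue method of Mandel et al.\ \cite{mandel15,mandel16}. The estimator studied here is that method averaged over all orderings of the queues. Our contribution is its analysis and the matching lower bound.

\textbf{U-statistics and black-box evaluation.}
For a kernel $g$ of order $T$, Hoeffding \cite{hoeffding} bounds the variance of the U-statistic by $(T/n)\Var(g)$. Recent improvements \cite{nikoo} apply to degenerate kernels and coincide with this bound otherwise. In our problem it gives error $O(\sqrt{\varepsilon T/n})$, which calls for $n\gtrsim T/\varepsilon$. In supervised learning, Luo and Barber \cite{luo} show that assumption-free black-box tests can do little better than splitting the data into independent runs. We find that a worst-case performance guarantee makes reuse of the data far more effective than splitting.

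\textbf{Hypercontractivity for global functions.}
Keevash, Lifshitz, Long and Minzer \cite{kllm} introduced hypercontractivity for functions that are not greatly increased by fixing a few coordinates. Keller, Lifshitz and Marcus \cite{klm} proved the sharp form. For a global set of measure $\varepsilon$, they bound the level-$d$ weight by $\varepsilon^2(CL/d)^d$. This is optimal in their class, and corresponds here to $n\asymp TL$. Under the stronger hypothesis available to us, we obtain $\varepsilon^2(CL/d)^{d/2}$. In a similar spirit, Nakamura and Tsuji \cite{nt} improve Gaussian reverse hypercontractivity for centered functions.

Our proof is self-contained but borrows two devices. One is the greedy removal of dense restrictions, as in \cite{gpw,kz}. The other is the optimality condition for reverse information projections \cite{lithesis}. The lower bound uses Paninski's perturbations of the uniform distribution \cite{paninski}.

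\section{Bandit Simulation with Unknown Reward Distributions}

We require that the target policy can be executed and that it has a regret guarantee.

\begin{assumption}[Worst-Case Regret]\label{ass}
For some $\varepsilon\in[\sqrt{K/T},1]$, we have $\mathcal R_T(P,\pi_1)\le\varepsilon T$ for every environment $P$.
\end{assumption}

For example, MOSS has regret at most $49\sqrt{KT}$ in every environment \cite{moss}. No policy improves on the order $\sqrt{KT}$ \cite{ls}, so the lower limit on $\varepsilon$ costs only a constant.

\begin{algorithm}[h]
\caption{Reshuffled Replay}\label{alg}
\begin{algorithmic}[1]
\Require $n\ge T$ logged rewards per arm, policy $\pi_1$, number of repetitions $N_{\rm sim}$
\For{$i=1,\dots,N_{\rm sim}$}
\State Place each arm's rewards in a queue, in an independent uniformly random order
\State Run $\pi_1$ afresh for $T$ rounds, answering each pull with the next entry of that arm's queue
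\State Record the average reward $\bar R_T^{(i)}$
\EndFor
\State \Return $N_{\rm sim}^{-1}\sum_i\bar R_T^{(i)}$
\end{algorithmic}
\end{algorithm}

Let $\hat\theta_T$ be the conditional mean of the output given the data. We state results for $\hat\theta_T$. Each repetition has the law of a real deployment, and $\E(\bar R_T-\mu^*)^2\le2\varepsilon+1/(2T)$. Monte Carlo error therefore adds at most $3\varepsilon/N_{\rm sim}$ to the variance.

\subsection{Accuracy under a Regret Guarantee}

\begin{theorem}[Accuracy of Reshuffled Replay]\label{thm:main}
Under Assumption~\ref{ass}, for every $P$ and every $n\ge T\sqrt L$, the estimator $\hat\theta_T$ is unbiased and
\[
\sqrt{\Var(\hat\theta_T)}\le w_n\triangleq C\varepsilon\bigg(\sqrt{\frac Tn}+\sqrt L\,\frac Tn\bigg).
\]
Hence $[\hat\theta_T\pm w_n/\sqrt\alpha]$ contains $\theta_T^*$ with probability at least $1-\alpha$. If each $P_a$ has at most $S$ support points, then $\Var(\hat\theta_T)\le CS^K\varepsilon^2T/n$ for all $n\ge6S^KT$.
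\end{theorem}

For a policy with regret $O(\sqrt{KT})$ and $n\ge T\log T$, the error is $O(\sqrt{K/n})$. This is a parametric rate whose constant does not depend on the horizon.

The proof also bears on a question in \cite{bsi} about differentiability of the value $f_T(\lambda,\pi_1)$ as $T$ grows. Consider a regular parametric family of environments with rewards in $[0,1]$. Let $I_\lambda$ be the Fisher information of one draw from every arm. Then
\begin{equation}\label{eq:grad}
|v^\top\nabla_\lambda f_T(\lambda,\pi_1)|\le6\varepsilon\sqrt{T\,v^\top I_\lambda v}\qquad\text{for all }v.
\end{equation}
Thus $\sqrt T$ regret keeps the simulator gradient bounded uniformly in the horizon.

\subsection{Why Regret Controls Variance}

A regret guarantee holds in all environments, including tilted versions of the true one. An algorithm's failures therefore cannot be triggered by any pattern in the data that some environment would make common. The next theorem draws the statistical consequence, and does not involve bandits.

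\begin{theorem}[U-Statistics with Uniformly Small Mean]\label{thm:U}
Let $g:\mathcal X^T\to[0,1]$ be measurable, with $\E_{Q^T}[g]\le\varepsilon\le1$ for every distribution $Q$ on $\mathcal X$. Given $n\ge T$ i.i.d.\ observations, let $U_n(g)$ be the average of $g$ over ordered $T$-tuples with distinct indices. Then:
\begin{enumerate}
\item[(a)] $\E[U_n(g)^2]\le30\,\varepsilon^{2-C(T/n)^2}$.
\item[(b)] If $n\ge T\sqrt L$, then $\Var(U_n(g))\le e\varepsilon^2T/n+C\varepsilon^2LT^2/n^2$.
\item[(c)] If the observations take at most $s$ values and $n\ge6sT$, then $\Var(U_n(g))\le12s\varepsilon^2T/n$.
\end{enumerate}
\end{theorem}

For instance, $g$ may be the miscoverage indicator of a distribution-free prediction method. Its actual miscoverage can then be estimated to within a fraction of the nominal level $\varepsilon$ from $O(\sqrt L)$ datasets' worth of observations.

The main step is the following inequality. Let $(\Omega,Q)$ be a finite probability space with positive masses. The noise operator on functions on $\Omega^m$ is $\Nt\triangleq\prod_{i}(\tau\,\mathrm{Id}+(1-\tau)\E_i)$, where $\E_i$ averages over coordinate $i$. For a probability density $q$ with respect to $Q$, put
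\[
\kappa(q)\triangleq1+4\min\{1,\E_Q(q-1)^2\}.
\]

\begin{theorem}[Quadratic Small-Set Expansion]\label{thm:sse}
Let $G:\Omega^m\to[0,1]$, $X\sim Q^m$ and $\varepsilon\in(0,1]$. Suppose that, for all probability densities $q_1,\dots,q_m$,
\begin{equation}\label{eq:tilt}
\E\Big[G(X)\prod_iq_i(X_i)\Big]\le\varepsilon\prod_i\kappa(q_i).
\end{equation}
Then $\E[G\,\Nt G]\le\varepsilon^{2-C\tau^2}$ for all $\tau\in[0,1]$.
\end{theorem}

Taking $\tau^2=d/L$ bounds the level-$d$ weight of $G$ by $\varepsilon^2(CL/d)^{d/2}$ for $1\le d\le L$. Theorems~\ref{thm:main}--\ref{thm:sse} are proved in Appendices~\ref{app:main}--\ref{app:sse}.

\subsection{Extension to Policy Contrasts}

When two policies are replayed on the same data, most of the reward noise cancels. Only a local regret bound is then needed. Let $\hat\delta_T$ be the difference of the two replay estimates. It is unbiased for $\delta_T^*\triangleq\theta_T(P,\pi_1)-\theta_T(P,\pi_2)$.

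\begin{corollary}[Policy Contrasts]\label{cor:contrast}
Suppose $P$ has a unique best arm and smallest gap $\Delta$, with $T\Delta^2\ge64\log(2KT)$. Suppose $\pi_1$ and $\pi_2$ have regret at most $R\in[1,T/2]$ in every environment whose means are within $\Delta/4$ of those of $P$. Then for $n\ge T\sqrt{\log(eT)}$,
\[
\sqrt{\Var(T\hat\delta_T)}\le C\Big(R+\sqrt{R/\Delta}\Big)\bigg(\sqrt{\frac Tn}+\sqrt{\log(eT)}\,\frac Tn\bigg).
\]
\end{corollary}

For fixed $P$ and algorithms such as UCB, $R=O(\log T)$ \cite{ls}. The error in $T\delta_T^*$ then vanishes once $n\gg T\log^2T$, although the total reward of one deployment typically fluctuates by order $\sqrt T$. The proof is in Appendix~\ref{app:contrast}.

\subsection{Extension to Adaptive Behavior Policies}\label{sec:adaptive}

Suppose the log comes from $\Toff$ rounds of an arbitrary, possibly unknown, policy $\pi_0$. We may generate it by letting the $j$th pull of arm $a$ return $Y_{a,j}$, for an infinite array of independent rewards \cite[Section 4.6]{ls}.

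Fix $n\ge T\sqrt L$ in advance. If every arm was pulled at least $n$ times, report the interval of Theorem~\ref{thm:main} computed from the first $n$ rewards of each arm. Otherwise report $[0,1]$. This procedure can miss $\theta_T^*$ only if the interval computed from $(Y_{a,j})_{j\le n}$ does. Its coverage is therefore at least $1-\alpha$ for every $\pi_0$. If all action probabilities are at least $\pi_{\min}$ and $\Toff\ge2n/\pi_{\min}$, a Chernoff bound shows that $[0,1]$ is reported with probability at most $Ke^{-n/4}$.

Conversely, any log of length $\Toff$ can be generated from $\Toff$ rewards per arm. The lower bound below thus applies to every behavior policy, with $n=\Toff$.

\section{Minimax Optimality}

\begin{theorem}[Minimax Rate]\label{thm:minimax}
If $10^4\sqrt{K/T}\le\varepsilon\le1$, then \eqref{eq:rate} holds for all $n\ge1$, with universal constants. For fixed $\alpha\le1/8$, the minimax expected length of a $1-\alpha$ confidence interval valid for all $P$ has the same order.
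\end{theorem}

The term $\sqrt L\,T/n$ comes from the birthday problem. Our \emph{birthday policy} runs MOSS, but may abandon arm 1 if that arm's early rewards contain no repeated label. Among distributions on a given label set, the uniform one makes this event most likely, so the policy has a regret guarantee. Perturbations of the uniform distribution that are undetectable from $cT\sqrt L$ samples still change the probability of the event by a constant factor.

The same policy shows that it matters to sample without replacement. Let $\hat P$ be the empirical environment.

\begin{prop}[The Bootstrap Can Need Quadratically Many Rewards]\label{prop:boot}
Under the conditions of Theorem~\ref{thm:minimax}, there are a policy $\pi_1$ satisfying Assumption~\ref{ass} and an environment $P$ such that $\E[\theta_T(\hat P,\pi_1)]-\theta_T^*\ge\varepsilon/100$ for all $n\le cT^2$.
\end{prop}

Both results are proved in Appendix~\ref{app:lower}.

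\section{Discussion}

A regret guarantee makes an algorithm much cheaper to evaluate. For accuracy on the scale of the regret, it reduces the data requirement from $1/\varepsilon$ deployments' worth to $\sqrt{\log(1/\varepsilon)}$, with no condition of smoothness or stability.

Our results concern rates. The constants in the proofs are large, so the intervals are conservative, and a data-driven calibration would be needed in practice. The lower bound uses a constructed policy, and particular algorithms may be easier to evaluate. We have also assumed bounded rewards and have not treated the unbounded sub-Gaussian case.

\appendix
\section{Theory Results}

We use the Hoeffding decomposition \cite{hoeffding}. Symmetrizing a kernel $g$ does not change $U_n(g)$. A symmetric kernel can be written $g=\sum_{S\subseteq[T]}g_{|S|}(x_S)$, where $g_d$ is symmetric and has mean zero in each argument. Put $W_d(g)\triangleq\binom Td\E g_d^2$, and let $(n)_d$ be the falling factorial. Then
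\begin{equation}\label{eq:hoeff}
\E[U_n(g)^2]=\sum_{d=0}^TW_d(g)\frac{(T)_d}{(n)_d}.
\end{equation}
The terms with $d\ge1$ sum to the variance, which is at most $(T/n)\Var(g)$. We also use $(n)_d\ge(n/e)^d$ for $d\le n$.

\subsection{Proof of Theorem \ref{thm:main}: Accuracy of Reshuffled Replay}\label{app:main}

\textbf{Replay as a U-statistic.}
Given a table $x=(x_1,\dots,x_T)$ with rows in $[0,1]^K$, run $\pi_1$ with $R_t=x_t(A_t)$. Let $r(x)\triangleq\E[\bar R_T\mid x]$, where the expectation is over the policy's randomization. If the rows are i.i.d.\ from any law $Q$, the history has the same law as in the environment formed by the marginals of $Q$. Assumption~\ref{ass} therefore applies to every $Q$.

Arrange the data in $n$ i.i.d.\ rows $(Y_{a,j})_{a\in[K]}$. Given the multiset of rewards of each arm, the columns are in independent uniformly random orders. Reading entries from distinct rows then samples each arm without replacement. Hence
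\begin{equation}\label{eq:RB}
\hat\theta_T=\E[U_n(r)\mid\text{the }K\text{ multisets}].
\end{equation}
So $\hat\theta_T$ is unbiased, and its variance is at most that of $U_n(r)$.

\textbf{A kernel with uniformly small mean.}
Let $\bar x(a)$ be the mean of column $a$, and define
\[
g(x)\triangleq\E\Big[\frac1T\sum_t\big(\max_a\bar x(a)-\bar x(A_t)\big)\,\Big|\,x\Big]\in[0,1].
\]
Under any row law $Q$ with means $\mu_a$, the variable $Z\triangleq\max_a|\bar x(a)-\mu_a|$ has $\E Z^2\le K/(4T)\le\varepsilon^2/4$. Thus $\E_{Q^T}g\le\varepsilon+2\E Z\le2\varepsilon$, and Theorem~\ref{thm:U} applies to $g/2$. Also,
\[
|r+g-\mu^*|\le\Big|\E\Big[\frac1T\sum_t(R_t-\mu_{A_t})\,\Big|\,x\Big]\Big|+2Z.
\]
The summands are martingale differences, so the right side has $L^2$ norm at most $1/(2\sqrt T)+\varepsilon\le2\varepsilon$. Hence $\Var(U_n(r+g))\le4\varepsilon^2T/n$. Both variance bounds now follow from $U_n(r)=U_n(r+g)-U_n(g)$ and Theorem~\ref{thm:U}(b,c). Coverage follows from Chebyshev's inequality. \qed

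For \eqref{eq:grad}, inequality \eqref{eq:W1} below gives $W_1(r)^{1/2}\le2\varepsilon+2\sqrt e\,\varepsilon\le6\varepsilon$. If $\dot\ell$ is the score of one row, then $v^\top\nabla f_T=T\,\E[r_1\,v^\top\dot\ell]$, and Cauchy--Schwarz applies.

\subsection{Proof of Theorem \ref{thm:U}: U-Statistics with Uniformly Small Mean}

Let $Q_0$ be the law of the observations, and take $g$ symmetric. We may assume that $\mathcal X$ is finite and $Q_0$ has full support. Indeed, $g$ is an $L^2$ limit of its conditional expectations with respect to finite partitions of $\mathcal X$. These inherit the hypothesis, because a law $Q$ on the cells $E$ of positive mass lifts to $\sum_EQ(E)Q_0(\cdot\mid E)$. Write $W_d=W_d(g)$.

\textbf{Padding with blanks.}
For a finite multiset, let $G$ be the average of $g$ over its $T$-element subsets, with $G=0$ if it has fewer than $T$ elements. A Poisson process of any finite intensity is i.i.d.\ given its size, so it satisfies $\E G\le\varepsilon$.

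Take $m=4T^2$ independent slots. Each holds a draw from $Q_0$ with probability $\delta_0=T/m$ and is blank otherwise. Regard $G$ as a function of the slots. Now tilt slot $i$ by a density $q_i$, and let $\delta_i$ be its new probability of being occupied.

Compare this slot with a Poisson process of total intensity $\lambda_i=\min\{1,\delta_i/(1-\delta_i)\}$ whose points follow the law of the slot's occupant. The slot's law is pointwise at most $c_i$ times the law of this process, where $c_i=e^{\lambda_i}/(1+\lambda_i)\le1+\lambda_i^2/2$ if $\delta_i\le1/2$, and $c_i=e\delta_i$ otherwise. In both cases $c_i\le1+2\delta_i^2$. Since $(\delta_i-\delta_0)^2\le\min\{1,\E(q_i-1)^2\}$, we get $c_i\le e^{4\delta_0^2}\kappa(q_i)$.

A superposition of independent Poisson processes is Poisson, and $4m\delta_0^2=1$. So $G/e$ satisfies \eqref{eq:tilt}. Writing $G^{=d}$ for the level-$d$ part of $G$, Theorem~\ref{thm:sse} gives
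\begin{equation}\label{eq:padded}
\sum_d\tau^d\,\E(G^{=d})^2\le e^2\varepsilon^{2-C\tau^2}.
\end{equation}

\textbf{Part (a).}
Let $F_d$ be the sum of $g_d$ over all sets of $d$ occupied slots. This function lies in level $d$, and
\[
\E F_d^2=\binom md\delta_0^d\,\E g_d^2\le W_d\frac{T^d}{(T)_d}.
\]
The number $N$ of occupied slots is binomial with integer mean $T$, so $\PP(N\ge T)\ge1/2$. On that event $G=\sum_d\binom Td\binom Nd^{-1}F_d$. Conditioning on the occupied set gives $\E[GF_d]=\PP(N\ge T)W_d$. By Cauchy--Schwarz,
\[
\E(G^{=d})^2\ge\frac{W_d\,(T)_d}{4T^d}.
\]
If $\tau\triangleq eT/n\le1$, then \eqref{eq:hoeff} and \eqref{eq:padded} give $\E U_n^2\le4e^2\varepsilon^{2-C\tau^2}$. Otherwise (a) follows from $\E U_n^2\le\varepsilon$.

\textbf{Part (b).}
For a complex function $v$ with $\E v=0$, put
\[
\Phi(v)\triangleq\E\Big[g\prod_t(1+v(X_t))\Big]=\sum_d\binom Td\E[g_d\,v^{\otimes d}].
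\]
Applying the hypothesis to the law proportional to $|1+v|Q_0$ gives
\begin{equation}\label{eq:complex}
|\Phi(v)|\le\varepsilon(\E|1+v|)^T\le\varepsilon\exp(T\,\E|v|^2/2).
\end{equation}
If $W_1>0$, the polynomial $z\mapsto\Phi(zg_1/\sqrt{W_1})$ has derivative $\sqrt{W_1}$ at $0$ and modulus at most $\sqrt e\,\varepsilon$ on the unit circle. By Cauchy's estimate,
\begin{equation}\label{eq:W1}
W_1\le e\varepsilon^2.
\end{equation}
Let $n_0=\lceil T\sqrt L\rceil$. Part (a) gives $\E U_{n_0}^2\le C\varepsilon^2$. For $d\ge2$ we have $(n_0)_d/(n)_d\le(n_0/n)^2$. So the terms $d\ge2$ of \eqref{eq:hoeff} total at most $C\varepsilon^2LT^2/n^2$, and \eqref{eq:W1} handles $d=1$.

\textbf{Part (c).}
Let $(e_j)$ be a real orthonormal basis of the mean-zero functions. Take $v=(2sT)^{-1/2}\sum_jZ_je_j$, with independent standard complex Gaussians $Z_j$. Squaring \eqref{eq:complex} and averaging over $Z$ gives
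\[
\sum_dW_d\frac{(T)_d}{(2sT)^d}\le\varepsilon^2\Big(1-\frac1{2s}\Big)^{-s}\le2\varepsilon^2.
\]
Thus $\E U_{6sT}^2\le2\varepsilon^2$. By \eqref{eq:hoeff}, $\Var(U_n)\le2\varepsilon^2\cdot6sT/n$. \qed

\subsection{Proof of Theorem \ref{thm:sse}: Quadratic Small-Set Expansion}\label{app:sse}

We maximize noise stability over a suitable class and show that the maximizer is constant. Fix $\eta\in(0,1/10]$, and set $p=1-\eta-\eta^2$ and $\Gamma=10^4$. Let $\tau=c_0\eta$, where the universal constant $c_0\le1/(2\Gamma)$ is chosen in Step 5.

\textbf{Notation.}
Write $\langle f,g\rangle=\E[f\,\Nt g]$ and $\|f\|^2=\langle f,f\rangle$. This is an inner product for which each $\E_i$ is an orthogonal projection. Moreover, $0\le f\le g$ implies $\|f\|\le\|g\|$.

A \emph{restriction} $\rho$ assigns values to a set of $|\rho|$ coordinates. Let $\one_\rho$ be the indicator that these values occur. Let $f_\rho$ be the function on $\Omega^m$ obtained from $f$ by overwriting those coordinates. Define
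\begin{align*}
\mathcal S_\gamma&=\{\xi\ge0:\ \E\xi_\rho\le\gamma^{|\rho|}\text{ for all }\rho,\text{ including }\rho=\emptyset\},\\
\mathcal T&=\{\varphi\ge0:\ \E[\varphi\textstyle\prod_iq_i(X_i)]\le\prod_i\kappa(q_i)\text{ for all densities }q_i\},\\
\mathcal K&=\{\xi^p\varphi^\eta:\ \xi\in\mathcal S_\Gamma,\ \varphi\in\mathcal T\},\qquad B=\max_{g\in\mathcal K}\|g\|^2.
\end{align*}
For $\gamma\ge1$, the sets $\mathcal S_\gamma$ and $\mathcal T$ are compact and convex, contain $1$, and are closed under passing to smaller nonnegative functions. In particular $B\ge1$. We will prove that $B=1$.

If $\varphi\in\mathcal T$, then directly from the definition, for each coordinate $i$ and density $q$,
\begin{equation}\label{eq:closure}
\kappa(q)^{-1}\int q(x)\,\varphi_{i\to x}\,Q(dx)\in\mathcal T.
\end{equation}
Since $\kappa\le5$, point masses give $\varphi_\rho\in5^{|\rho|}\mathcal T$, and hence $\mathcal T\subseteq\mathcal S_5$. Similarly, $\xi\in\mathcal S_\gamma$ implies $\xi_\rho\in\gamma^{|\rho|}\mathcal S_\gamma$. So $g\in\mathcal K$ implies $g_\rho\in(\Gamma^p5^\eta)^{|\rho|}\mathcal K$ and $\|g_\rho\|\le\Gamma^{|\rho|}\sqrt B$.

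We have $(\Nt g)_\rho=\Nt\tilde g$, where $\tilde g$ is the mean of the following random function: keep each assignment of $\rho$ independently with probability $\tau$, and average $g$ over the other coordinates of $\rho$. Averaging is a contraction, so $\|\tilde g\|\le(1+\tau\Gamma)^{|\rho|}\sqrt B$. Therefore
\begin{equation}\label{eq:pin}
\E[f\,(\Nt g)_\rho]\le B\,e^{\eta|\rho|/2}\qquad\text{for all }f,g\in\mathcal K.
\end{equation}

\textbf{Step 1: A bound proportional to mass.}
We claim that
\begin{equation}\label{eq:mass}
\|\xi^p\varphi^\eta\|^2\le2B\,\E\xi\qquad\text{for all }\xi\in\mathcal S_\Gamma,\ \varphi\in\mathcal T.
\end{equation}
We induct on the size of the support of $\xi$, the case $\xi=0$ being trivial. Choose $\rho$ maximizing $\beta=\Gamma^{-|\rho|}\E\xi_\rho\in(0,1]$. Then $\xi/\beta\in\mathcal S_\Gamma$, so $g=\xi^p\varphi^\eta$ lies in $\beta^p\mathcal K$. By \eqref{eq:pin},
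\begin{align*}
\|g\|^2-\|g(1-\one_\rho)\|^2&\le2\langle g\one_\rho,g\rangle=2\,\E[\one_\rho]\,\E[g_\rho(\Nt g)_\rho]\\
&\le2B\,\E[\one_\rho]\,\beta^{2p}(\Gamma^p5^\eta e^{\eta/2})^{|\rho|}
\le2B\,\E[\one_\rho]\,\beta\,\Gamma^{|\rho|}=2B\,\E[\xi\one_\rho].
\end{align*}
The function $\xi(1-\one_\rho)$ has smaller support, which completes the induction.

\textbf{Step 2: A maximizer satisfies much stronger restriction bounds.}
From now on let $g=\xi^p\varphi^\eta$ attain $B$. First, $g>0$ everywhere. Otherwise, replace $\xi$ and $\varphi$ by $(1-t)\xi+t$ and $(1-t)\varphi+t$. The new function is at least $(1-t)g+t^{p+\eta}\one_{\{g=0\}}$. Since $\Nt g>0$ and $p+\eta<1$, its norm exceeds $\|g\|$ for small $t$, a contradiction.

Thus $\nu\triangleq g\,\Nt g/B$ is a positive probability density. We show that
\begin{equation}\label{eq:slack}
\xi=\nu\in\mathcal S_{15}.
\end{equation}
Put $\ell_\rho=15^{-|\rho|}\one_\rho/\E[\one_\rho]$. Choose a probability vector $(w_\rho)$ so that $M=\sum_\rho w_\rho\ell_\rho$ maximizes $\E[\nu\log M]$. Comparison with $\ell_\emptyset=1$ shows $\E[\nu\log M]\ge0$, so $M>0$. The first-order conditions read $\E[\nu\ell_\rho/M]\le1$ for all $\rho$. That is, $\nu/M\in\mathcal S_{15}$.

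Let $f=(\nu/M)^p\varphi^\eta$. Then $f_\rho\in(15^p5^\eta)^{|\rho|}\mathcal K$, and \eqref{eq:pin} gives
\[
\E[\ell_\rho f\,\Nt g]\le B\,(15^{p-1}5^\eta e^{\eta/2})^{|\rho|}\le B\,e^{-\eta|\rho|/2}.
\]
Average this over $w$, note that $Mf\,\Nt g=B\nu M^{1-p}(\nu/\xi)^p$, and apply Jensen's inequality:
\[
\exp\Big((1-p)\,\E[\nu\log M]+p\,\E[\nu\log(\nu/\xi)]\Big)\le\sum_\rho w_\rho e^{-\eta|\rho|/2}\le1.
\]
Both terms in the exponent are nonnegative, the second because $\E\xi\le1$. Equality must therefore hold throughout. This forces $w_\emptyset=1$, so $M=1$, and it forces $\xi=\nu$. This proves \eqref{eq:slack}.

Write $\E_\xi[f]=\E[\xi f]$. By \eqref{eq:slack}, $\E_\xi[f]=\langle gf,g\rangle/B$ and $g_\rho\in15^{|\rho|}\mathcal K$.

\textbf{Step 3: First-order information in one coordinate.}
Fix a coordinate $i$. Abbreviate $f_{i\to x}$ to $f_x$, and let $\int$ denote the average over $x\sim Q$. Set
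\[
y_x=\frac{\xi_x}{\xi},\qquad z_x=\frac{\varphi_x}{\varphi},\qquad u_x=\frac{g_x}{g}=y_x^pz_x^\eta,\qquad
\zeta(x)=\E_\xi z_x,\qquad\bar\zeta=\int\zeta.
\]
Note that $\E_\xi y_x\le15$ and $\int\E_\xi y_x=1$. Define $d\triangleq1-\int\E_\xi u_x$. Since $\E_ig=\int g_x$,
\begin{equation}\label{eq:d}
Bd=\|g-\E_ig\|^2=\tau\int\|g_x-\E_ig\|^2\le\tau\int\|g_x-g\|^2.
\end{equation}

Differentiating $\|\xi^p((1-t)\varphi+t\varphi')^\eta\|^2$ at $t=0$ gives $\E_\xi[\varphi'/\varphi]\le1$ for all $\varphi'\in\mathcal T$. By \eqref{eq:closure}, $\int q\zeta\le\kappa(q)$ for every density $q$. In particular $\zeta\le5$ and $\bar\zeta\le1$. Let $V=\int(\zeta-\bar\zeta)^2$. The density $q=1+(\zeta-\bar\zeta)/8$ gives $\bar\zeta+V/8\le1+V/16$, so $V\le16(1-\bar\zeta)$.

Next define $D_x\triangleq py_x+\eta z_x+\eta^2-u_x$ and $h(u)\triangleq u\log u-u+1$. For $u=y^pz^\eta$, the weighted AM--GM inequality gives
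\[
(p-\eta)y+2\eta\sqrt{yz}\ge(1-\eta^2)u^{1/(1-\eta^2)}\ge(1-\eta^2)u+\eta^2u\log u.
\]
Rearranging,
\begin{equation}\label{eq:gap}
D_x\ge\eta(\sqrt{y_x}-\sqrt{z_x})^2+\eta^2h(u_x)\ge0.
\end{equation}
Put $\delta(x)\triangleq\E_\xi D_x/\eta$. The definitions give $\int\delta+(1-\bar\zeta)=d/\eta$. Together with the bound on $V$,
\begin{equation}\label{eq:budget}
\int\big[(\zeta-1)^2+\delta\big]\le17d/\eta.
\end{equation}

\textbf{Step 4: Second-order information.}
We claim that for every $x$,
\begin{equation}\label{eq:second}
\|g_x-g\|^2\le CB\big[(\zeta(x)-1)^2+\delta(x)\big].
\end{equation}
We drop $x$ from $y,z,u,D,\zeta,\delta$. Since $\|g_x\|\le15\sqrt B$, we may assume $\delta\le1$. Let $H=\{u>e^{2/\eta}\}$, $v=\min\{u,e^{2/\eta}\}$ and $k=(1+v)/2$. Then
\begin{equation}\label{eq:split}
g_x-g=2g(k-1)+g(u-v),\qquad0\le g(u-v)\le g_x\one_H.
\end{equation}

\emph{Large ratios.} On $H$, \eqref{eq:gap} gives $u\le D/\eta$. Since $py\le D+u$, also $y\le2D/\eta$ there. Apply \eqref{eq:mass} to $\xi_x\one_H/15$ and $\varphi_x/5$:
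\begin{equation}\label{eq:large}
\|g_x\one_H\|^2\le30B\,\E_\xi[y\one_H]\le60B\delta.
\end{equation}

\emph{Moderate ratios.} We have $1/2\le k\le e^{2/\eta}$ and $(1-p)/p\le5\eta/4$, so $k^{(1-p)/p}\le13$. Let $\xi'=\xi k^{1/p}$ and $s=\E\xi'\ge1/4$. Then
\[
\xi'\le7\xi(1+u)=7(\xi+g_x\,\Nt g/B).
\]
By \eqref{eq:slack} and \eqref{eq:pin}, every nonempty $\rho$ satisfies
\[
\E\xi'_\rho\le7\big(15^{|\rho|}+15^{|\rho|+1}e^{\eta|\rho|/2}\big)\le112\cdot16^{|\rho|}\le s\,\Gamma^{|\rho|}.
\]
Hence $\xi'/s\in\mathcal S_\Gamma$. As $gk=(\xi')^p\varphi^\eta$, maximality gives $\|gk\|^2\le Bs^{2p}$.

On $(0,e^{2/\eta}]$, the function $t\mapsto pt^{1/p}+1-p-t$ has second derivative at most $17\eta/t=17\eta h''(t)$. Both it and $h$ have value and derivative zero at $1$, so it is at most $17\eta h(t)$. Since $k$ lies between $1$ and $u$, we have $h(k)\le h(u)\le D/\eta^2$. Writing $j=\E_\xi k-1$, we obtain
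\[
s^p\le ps+1-p\le1+j+17\delta.
\]
It follows that
\begin{equation}\label{eq:moderate}
\|g(k-1)\|^2=\|gk\|^2-B-2Bj\le B\big[(j+17\delta)^2+34\delta\big].
\end{equation}

\emph{The mean term.} We have $2|j|\le|\E_\xi u-1|+\E_\xi[u\one_H]\le|\E_\xi u-1|+\delta$. Moreover,
\[
u-1=p(y-z)+(1-\eta^2)(z-1)-D.
\]
By Cauchy--Schwarz and \eqref{eq:gap}, $\E_\xi|y-z|\le\sqrt{2\delta\,\E_\xi(y+z)}\le\sqrt{40\delta}$. Hence $j^2\le C[(\zeta-1)^2+\delta]$. Combining this with \eqref{eq:split}--\eqref{eq:moderate} proves \eqref{eq:second}.

\textbf{Step 5: The maximizer is constant.}
By \eqref{eq:d}, \eqref{eq:second} and \eqref{eq:budget}, $0\le d\le17Cc_0\,d$, where $C$ does not depend on $c_0$. Choosing $c_0<1/(17C)$ forces $d=0$. Then $D_x\equiv0$ for all $x$, and \eqref{eq:gap} gives $y_x=z_x$ and $u_x=1$. Thus $y_x=z_x=1$. This holds for every coordinate, so $\xi$ and $\varphi$ are constants, each at most $1$. Hence $B=1$.

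Finally, \eqref{eq:tilt} says that $G/\varepsilon\in\mathcal T\subseteq\mathcal S_\Gamma$, so $(G/\varepsilon)^{1-\eta^2}\in\mathcal K$. Since $G\le G^{1-\eta^2}$,
\[
\E[G\,\Nt G]\le\varepsilon^{2-2\eta^2}=\varepsilon^{2-2\tau^2/c_0^2}.
\]
This covers $0<\tau\le c_0/10$, and $\tau=0$ is immediate. For larger $\tau$, the bound $\E[G\,\Nt G]\le\varepsilon$ suffices once the constant in the theorem is at least $100/c_0^2$. \qed

\subsection{Proof of Corollary \ref{cor:contrast}: Policy Contrasts}\label{app:contrast}

Let $\mu_a$, the gaps $\Delta_a$ and the best arm $a^*$ refer to $P$, and let $Z=\max_a|\bar x(a)-\mu_a|$. For either policy, define
\[
g(x)\triangleq\one\{Z\le\Delta/8\}\ \E\Big[\frac1T\sum_t\Delta_{A_t}\,\Big|\,x\Big].
\]
If a row law has all its means within $\Delta/4$ of those of $P$, its gaps are at least $\Delta_a/2$, so $\E g\le2R/T$. Otherwise Hoeffding's inequality gives $\E g\le e^{-T\Delta^2/32}\le T^{-2}$. Theorem~\ref{thm:U}(b) therefore applies with $\varepsilon=2R/T$.

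Write $r=\bar x(a^*)-g+b$, where
\[
b=\E\Big[\frac1T\sum_t\big(x_t(A_t)-x_t(a^*)+\Delta_{A_t}\big)\,\Big|\,x\Big]
-\one\{Z>\Delta/8\}\,\E\Big[\frac1T\sum_t\Delta_{A_t}\,\Big|\,x\Big].
\]
Under $P$, the first sum is a martingale whose increments have conditional variance at most $\frac12\one\{A_t\ne a^*\}$. The expected number of such rounds is at most $R/\Delta$. Also $\PP(Z>\Delta/8)\le2Ke^{-T\Delta^2/32}\le T^{-2}$. So $\E b^2\le CR/(\Delta T^2)$, and $\Var(U_n(b))\le(T/n)\E b^2$. The term $\bar x(a^*)$ cancels between the two policies, and \eqref{eq:RB} finishes the proof. \qed

\subsection{Proofs of Theorem \ref{thm:minimax} and Proposition \ref{prop:boot}: Minimax Rate}\label{app:lower}

\textbf{Upper bound.}
For $n\ge T\sqrt L$, use Theorem~\ref{thm:main}. Otherwise use the largest sample mean. By Hoeffding's inequality and $|\theta_T^*-\mu^*|\le\varepsilon$, its expected error is at most $C\min\{1,\sqrt{\log K/n}\}+\varepsilon$. Markov's inequality gives intervals of the same order.

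\textbf{Reduction to testing.}
We use Le Cam's method. Suppose the value is at most $t$ under one prior on environments and at least $t+\omega$ under another. Suppose also that the two data laws have $\chi^2$ divergence at most $1$, and hence total variation distance at most $1/2$. Then every estimator has worst-case expected error at least $\omega/8$. Every valid interval has worst-case expected length at least $(1/2-2\alpha)\omega$. It suffices to achieve a separation $\omega$ matching each term of \eqref{eq:rate}.

\textbf{A family of policies.}
Let $k=\lfloor T/4\rfloor$ and let $J$ be even. Give the points $\frac12\pm\frac j{2J}$ the label $j\in[J]$, and give all other rewards the label $1$. Let $\phi:[J]^k\to[0,1]$ satisfy $F(q)\triangleq\E_{q^k}\phi\le\varepsilon$ for every distribution $q$ on $[J]$.

The policy runs MOSS, feeding it an independent Bernoulli$(R_t)$ coin in place of $R_t$. At time $\lfloor T/2\rfloor$, if arm 1 has been pulled at least $k$ times, it evaluates $\phi$ on that arm's first $k$ labels. With this probability it switches permanently to arm 2. Otherwise it continues with MOSS. In any environment with label law $q$ on arm 1, its regret is at most
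\begin{equation}\label{eq:regret}
49\sqrt{KT}+F(q)\lceil T/2\rceil\le\varepsilon T/200+F(q)\lceil T/2\rceil\le\varepsilon T.
\end{equation}

Let $P^q$ be the environment in which arm 1 draws $j\sim q$ and pays $\frac12\pm\frac j{2J}$ with a fair sign, while all other arms pay $0$. The coins from arm 1 are fair and independent of its labels. The run of MOSS without switching is therefore independent of the labels, and its law does not depend on $q$. Let $\theta_0\le1/2$ be its value and $N(t)$ its number of pulls of arm 1 by time $t$. Then
\begin{equation}\label{eq:value}
\theta_T(P^q,\pi_1)=\theta_0-\beta F(q),\qquad
\beta\triangleq\frac1{2T}\E\Big[\one\{N(\lfloor T/2\rfloor)\ge k\}\big(N(T)-N(\lfloor T/2\rfloor)\big)\Big].
\end{equation}
MOSS pulls other arms at most $T/100$ times in expectation, and hence at most $T/5$ times with probability at least $1/2$. On that event it pulls arm 1 at least $T/4$ times in each half. So $\beta\ge1/16$.

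\textbf{The term $\varepsilon\sqrt{T/n}$.}
Take $J=2$, and let $k'$ be the largest odd integer at most $k$. Let $\phi$ be $\varepsilon$ times the indicator that label 1 has the majority among the first $k'$ labels. Compare $q_1=1/2$ with $q_1=1/2+s$, where $s=\max\{n,T\}^{-1/2}/8$. Then $\chi^2=(1+4s^2)^n-1\le1$. On this interval,
\[
\frac{dF}{dq_1}=\varepsilon k'\binom{k'-1}{(k'-1)/2}\big(q_1(1-q_1)\big)^{(k'-1)/2}\ge c\,\varepsilon\sqrt T.
\]
So $\omega\ge c\,\varepsilon\min\{1,\sqrt{T/n}\}$.

\textbf{The term $\varepsilon\sqrt L\,T/n$: the birthday policy.}
Take $J=2\lceil k^2/L\rceil$. Since $L\le k$, we have $2k\le2k^2/L\le J\le3k^2/L$. Under the uniform law, $k$ labels are distinct with probability $b_0=(J)_k/J^k\ge e^{-k^2/J}\ge\varepsilon/e$. Define
\[
\phi\triangleq\frac{\varepsilon}{eb_0}\,\one\{\text{all $k$ labels are distinct}\}.
\]
By Maclaurin's inequality, $F(q)\le\varepsilon/e$ for all $q$, with equality at the uniform law.

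Compare the uniform law with the prior $q_{2j-1},q_{2j}=(1\pm s\sigma_j)/J$, where the $\sigma_j$ are independent fair signs and $s^2=\min\{1,\sqrt J/(2n)\}$. For an independent copy $\sigma'$,
\[
1+\chi^2=\E\Big(1+\frac{2s^2}J\sum_{j\le J/2}\sigma_j\sigma_j'\Big)^n\le e^{n^2s^4/J}\le2.
\]
Let $Z$ count the pairs $\{2j-1,2j\}$ contained in a uniform $k$-subset of $[J]$. A pair met exactly once contributes the factors $1+s$ and $1-s$ with equal probability, independently across such pairs. Hence, for every $\sigma$,
\[
F(q)=\frac\varepsilon e\,\E(1-s^2)^Z.
\]
Direct counting gives
\[
\E Z=\frac{k(k-1)}{2(J-1)}\ge\frac L7,\qquad
\E[Z(Z-1)]=(J/2)_2\frac{(k)_4}{(J)_4}\le(\E Z)^2.
\]
The Paley--Zygmund inequality yields $\PP(Z\ge L/14)\ge1/32$. By \eqref{eq:value},
\[
\omega\ge c\,\varepsilon\big(1-e^{-s^2L/14}\big)\ge c\,\varepsilon\min\{1,\sqrt L\,T/n\}.
\]

\textbf{The term $\sqrt{\log K/n}$.}
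Let $s=\frac14\min\{1,\sqrt{\log K/n}\}$. If $s<2\varepsilon$, then
\[
\varepsilon\min\{1,\sqrt{T/n}\}\ge\min\{s/2,\sqrt{K/n}\}=s/2,
\]
so the majority construction suffices. Otherwise take any policy satisfying Assumption~\ref{ass}. Compare the environment in which all arms are Bernoulli$(1/2)$ with the prior that raises one uniformly chosen mean by $s$. Then $\chi^2=((1+4s^2)^n-1)/K\le1$ and $\omega\ge s-\varepsilon\ge s/2$. This proves Theorem~\ref{thm:minimax}. \qed

\textbf{Proof of Proposition \ref{prop:boot}.}
Take the birthday policy and uniform labels. By \eqref{eq:value}, $\theta_T^*\le1/2-\varepsilon/(16e)$. Let $\hat\mu_1$ and $\hat q$ be the empirical mean and label law of arm 1. Applying \eqref{eq:regret} in $\hat P$ gives
\[
\theta_T(\hat P,\pi_1)\ge\hat\mu_1-\varepsilon/200-F(\hat q).
\]
Resampled labels can be distinct only if the resampled indices are, so
\[
\E F(\hat q)=\frac\varepsilon e\,\frac{(n)_k}{n^k}\le\varepsilon\,e^{-k(k-1)/(2n)}.
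\]
This is at most $\varepsilon/200$ when $n\le cT^2$. Since $\E\hat\mu_1=1/2$ and $1/(16e)>1/50$, the bias is at least $\varepsilon/100$. \qed

\end{document}
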